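# Cutting Extragradient for N-Player Games: Stiff Directions Cost Only Additively

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$-player games with an $L$-Lipschitz, $\mu$-strongly monotone gradient operator, in which each player draws $K$ stochastic gradients between communication rounds. The original analysis of Decoupled SGD needs $O(NL^2/\mu^2)$ rounds to halve the distance to the equilibrium, and extragradient-type methods need $O(L/\mu)$. With many players, however, $L$ is often large because of only a few directions. We show that if discarding an unknown $m$-dimensional subspace lowers the Lipschitz constant to $\ell$, then $O(\ell/\mu+m\log(2L/\ell))$ rounds suffice. The operator may be nonlinear and nondifferentiable, and the leading noise term remains optimal up to logarithms. A lower bound for zero-respecting methods matches the number of rounds up to logarithms. For network games with bounded weights, the dependence on the number of players drops from $N$ to $N^{2/3}\log N$, and for aggregative games it drops to $\log N$. For exact gradients, we also give a version governed by the coupling between the players.

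## 1 Introduction

Markets, networks of agents and multi-agent learning systems are commonly modelled as games in which each player controls one block of variables and observes only its own gradient. Sampling a gradient is usually much cheaper than exchanging messages, so the main cost of reaching an equilibrium is the number of communication rounds.

Zindari et al. [2024] proposed Decoupled SGD for this setting. Their main result (Theorem 3) concerns $R$ rounds of $K$ local steps, started at distance at most $B$ from the equilibrium $z^\star$. It gives

$$
\mathbb E\|\hat z-z^\star\|^2=\tilde O\Big(B^2\exp\Big(-\frac{c\mu^2R}{NL^2}\Big)+\frac{N\sigma^2}{\mu^2KR}\Big).\tag{1}
$$

Their noise term is printed without the factor $N$. When $\sigma^2$ bounds the variance of each player, this factor is unavoidable: for $N$ unrelated quadratic losses with Gaussian noise, the task is to estimate $N$ means from $KR$ samples each.

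The best known dimension-free guarantee under the same assumptions comes from mini-batching an optimal method for variational inequalities [Kotsalis et al., 2022]:

$$
\mathbb E\|\hat z-z^\star\|^2=O\Big(B^2\exp\Big(-\frac{c\mu R}{L}\Big)+\frac{N\sigma^2}{\mu^2KR}\Big).\tag{2}
$$

For zero-respecting methods, this exponent cannot be improved as a function of $L$ and $\mu$ alone. Yet $L$ describes a large game poorly. If every player reacts to the sum of all strategies, then $L$ is of order $N$, and so is the coupling between the players, although a single direction is responsible. We show that each such direction costs only logarithmically many additional rounds, even when nobody knows which directions they are.

### 1.1 Contributions

- We introduce **Cutting Extragradient**. Under the assumptions behind (1), it replaces $L/\mu$ in (2) by
$$\chi=\frac{\ell}{\mu}+m\log\frac{2L}{\ell},$$
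where $\ell$ is a Lipschitz constant outside an unknown $m$-dimensional subspace (Theorems 1 and 2). The choice $(m,\ell)=(0,L)$ is always available and recovers (2) up to logarithms.
- For all strongly monotone network games with bounded weights, we reduce the dependence on $N$ from linear to $N^{2/3}\log N$. For aggregative games it becomes $\log N$ (Corollary 3).
- We show that $\min\{L/\mu,\ m+\ell/\mu\}$ is the right number of rounds for zero-respecting methods, up to logarithms (Theorem 4).
- For exact gradients, we use local steps to remove the players' own conditioning from $\ell$, at the price of a factor $\tilde O(1+m)$ (Theorem 5).

Sections 2 to 4 give the model, earlier work and notation. Section 5 describes the method, Section 6 states its guarantees, and Section 7 adds local solves. All proofs are in the appendix.

## 2 Problem formulation

Player $n\in[N]$ chooses $x^n\in\mathbb R^{d_n}$ and wants to solve

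$$
\min_{x^n}\ f_n(x^n;x^{-n}),
$$

where $x^{-n}$ lists the other players' strategies.

In one round, the players start from a common profile. Each player evaluates at most $K$ stochastic gradients of its own loss, with the opponents fixed at that profile, and then broadcasts one vector in $\mathbb R^{d_n}$. The next profile is computed from the broadcasts, either by a server or by every player.

The sample budget and message size are those of Decoupled SGD, although our messages are usually gradient estimates. We count rounds and gradient evaluations, and do not charge for other computation.

## 3 Related works

**Games with intermittent communication.** Zindari et al. [2025] sharpened the analysis of decoupled updates. They obtain $O(L^2/\mu^2)$ rounds per halving in general, and $O(1)$ under sufficiently weak coupling. Yoon et al. [2025] study a closely related local method. For exact gradients, Luo et al. [2026] combine regularized local solves with an extragradient step. Their communication cost is governed by the coupling constants alone, and is optimal among gradient-span methods for saddle problems. None of these bounds improves when strong coupling is concentrated in a few directions.

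**Cutting planes.** In dimension $d$, the center-of-gravity method [Levin, 1965, Newman, 1965] needs $O(d\log(1/\epsilon))$ evaluations. Cutting-plane methods extend to monotone operators [Nemirovski et al., 2010], and Marsden et al. [2025] study them with noisy gradients. When a small block of variables is known in advance, a gradient method can be nested inside a cutting-plane method [Gladin et al., 2021]. Nesting multiplies the two costs, which here would give $\tilde O((m+1)\ell/\mu)$. Our bound adds them and does not need the subspace.

**Spectral outliers.** For linear equations, Krylov methods are known to pay additively for outlying eigenvalues [Axelsson and Lindskog, 1986, Campbell et al., 1996]. The nonlinear results of this kind that we know use a Lipschitz Jacobian or Hessian [Jiang and Mokhtari, 2024, Doikov et al., 2024]. We are not aware of an earlier additive bound for operators that are merely Lipschitz and strongly monotone.

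**Techniques we use.** The extragradient step is due to Korpelevich [1976], and we read it as a separating hyperplane, following Solodov and Svaiter [1999]. Dilating space along a difference of gradients comes from Shor and Zhurbenko [1971]. Exponential weights with a Gaussian prior reproduce gradient descent [van der Hoeven et al., 2018], and cuts through the mean of a log-concave prior appear in Gilad-Bachrach et al. [2004]. The median of means is from Nemirovski and Yudin [1983] and Hsu and Sabato [2016]. Our contribution is to combine these operations under one potential, the relative entropy of a Gaussian that follows the learned metric.

## 4 Setting and preliminaries

### 4.1 Notations and basic definitions

A profile is $z=(x^1,\dots,x^N)\in\mathbb R^d$. The game operator is

$$
G(z)=(G_1(z),\dots,G_N(z)),\qquad G_n(z)=\nabla_{x^n}f_n(z).
$$

Under the assumptions below, $G$ has a unique zero $z^\star$, which is the Nash equilibrium.

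We write $\|v\|_P=(v^\top Pv)^{1/2}$ and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithmic factors.

We use two estimates of $G(z)$, each built from $M$ fresh samples per player.

- $\mathrm{Avg}_M(z)$ is the sample mean.
- $\mathrm{Med}_M(z)$ is a median of means with an integer parameter $2\le r\le M/2$. Each player forms $2r$ disjoint groups of $\lfloor M/2r\rfloor$ samples. It reports the group mean around which the smallest ball containing at least $r+1$ group means can be centered.

Either estimate takes $\lceil M/K\rceil$ rounds. With exact gradients, both are replaced by a single evaluation.

## 5 Cutting Extragradient for N-player games

The method maintains a probability density $p$, which localizes the equilibrium, and a matrix $A\succeq I$, which records the stiff directions seen so far. Each iteration extrapolates from the mean of $p$ and then does one of three things.

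- If the gradient changed too much, it enlarges $A$.
- Otherwise, if $p$ is too wide along the new gradient, it suppresses one side of $p$.
- Otherwise, it tilts $p$ along the gradient.

As long as only the last case occurs, $p$ stays Gaussian and the method is mini-batch extragradient.

**Algorithm 1** Cutting Extragradient

**Input:** $z_0,B,\mu$, positive integers $S,Q,M,r$, and a real number $H\in[1,Q]$.

Set $\gamma=1/(\mu Q)$, $\alpha=\gamma/4000$ and $T=32000\,Q$. For each phase $i=0,\dots,S-1$:

1. Set $D=2^{-i}B$, $s=D/\sqrt{8H}$, $\rho=\mu D\sqrt Q/12$, $p=\mathcal N(z_i,s^2I)$ and $A=I$.
2. Repeat until $T$ gradient steps have been made, or the total number of dilations and cuts exceeds $651H$:
   - (a) Let $\bar z$ and $\Sigma$ be the mean and covariance of $p$, and let $P=A^{-1}$.
   - (b) Compute $a=\mathrm{Med}_M(\bar z)$ and $w=\bar z-\gamma Pa$.
   - (c) Compute $b=\mathrm{Med}_M(w)$ and $\tau=s\big(\min\{\|b\|_P,\,s/\gamma\}+4\rho\big)$.
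   - (d) **Dilation.** If $\|b-a\|_P^2>\frac12\|a\|_P^2+\rho^2$, set $A\leftarrow A+yy^\top$ with $y=(b-a)/\|b-a\|_P$.
   - (e) **Cut.** Otherwise, if $\|b\|_\Sigma>21\tau$, compute $\tilde g=\mathrm{Med}_{M\lceil Q/H\rceil}(w)$. Multiply $p(u)$ by $\exp(-\langle\tilde g,u-\bar z\rangle_+/\|\tilde g\|_\Sigma)$, with $0/0=0$, and normalize.
   - (f) **Gradient step.** Otherwise, compute $\hat g=\mathrm{Avg}_M(w)$. Multiply $p(u)$ by $\exp(-\alpha s^{-2}\langle\hat g,u-\bar z\rangle)$, normalize, and record $w$.
3. If $T$ points were recorded, let $z_{i+1}$ be the projection of their average onto the ball of radius $D$ around $z_i$. Otherwise let $z_{i+1}=z_i$.

**Output:** $\hat z=z_S$.

We work under the three assumptions of Zindari et al. [2024].

**Assumption 1.** *Given the past, the samples that player $n$ draws at $z$ are independent, have mean $G_n(z)$, and have mean squared error at most $\sigma^2$.*

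No independence between different players is needed.

**Assumption 2.** *$\|G(z)-G(z')\|\le L\|z-z'\|$ for all $z,z'$.*

**Assumption 3.** *$\langle G(z)-G(z'),z-z'\rangle\ge\mu\|z-z'\|^2$ for all $z,z'$, with $\mu>0$.*

Our rates are stated through the following notion.

**Definition 1.** *A pair $(m,\ell)$ with $\mu\le\ell\le L$ is admissible if there is a subspace $V$ of dimension at most $m$ such that the orthogonal projector $\Pi$ onto $V^\perp$ satisfies, for all $z,z'$,*

$$
\|\Pi(G(z)-G(z'))\|^2\le\ell^2\|z-z'\|^2+\ell\,\langle G(z)-G(z'),z-z'\rangle.\tag{3}
$$

The pairs $(0,L)$ and $(d,\mu)$ are admissible for every game, so this is not an extra assumption. Inequality (3) covers stiffness in the outputs, since it holds when $\Pi G$ is $\ell$-Lipschitz. It also covers stiffness in the inputs, since it holds when $G$ is $(\ell/8)$-Lipschitz along directions orthogonal to $V$ (Lemma 6).

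## 6 Convergence analysis

In Theorems 1 and 2, Assumptions 1–3 hold, $\|z_0-z^\star\|\le B$, and $(m,\ell)$ is any admissible pair. We put

$$
\chi=\frac\ell\mu+m\log\frac{2L}{\ell}.
$$

### 6.1 Exact gradients

**Theorem 1.** *Let $\sigma=0$, and suppose that*

$$
H\ge1+m\log(2L/\ell),\qquad Q\ge\max\{40\ell/\mu,\ H\}.\tag{4}
$$

*With one gradient evaluation per player and round, Algorithm 1 uses $O(SQ)$ rounds and returns $\hat z$ with $\|\hat z-z^\star\|\le2^{-S}B$. In particular, distance $\epsilon\le B/2$ is reached in $O(\chi\log(B/\epsilon))$ rounds.*

**Discussion.** The algorithm never uses $V$. With $H=Q$, the only information it needs about $(m,\ell)$ is an upper bound on $\chi$. The pair $(0,L)$ gives the extragradient rate, and $(d,\mu)$ gives the cutting-plane rate up to a logarithm. Intermediate pairs can be far better than both.

### 6.2 Stochastic gradients

**Theorem 2 (main result).** *Let $K,R,S\ge1$ be integers. Put $r=2+\lceil\log_2R\rceil$ and $\nu=\lceil2r/K\rceil$, and suppose that $R\ge C\nu S\chi$. Run Algorithm 1 with*

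$$
H=1+m\log(2L/\ell),\qquad M=\nu K,\qquad Q=\lfloor R/(192000\,\nu S)\rfloor.
$$

*Then it uses at most $R$ rounds, and*

$$
\mathbb E\|\hat z-z^\star\|^2\le4^{-S}B^2+CrS^2\,\frac{N\sigma^2}{\mu^2KR}\Big(1+\frac{\nu SH^2}{R}\Big).\tag{5}
$$

*Consequently, for all $K,R\ge1$, a suitable number of phases gives*

$$
\mathbb E\|\hat z-z^\star\|^2\le4B^2\exp\Big(-\frac{cR}{\nu\chi}\Big)+\tilde O\Big(\frac{N\sigma^2}{\mu^2KR}+\frac{m^2N\sigma^2}{\mu^2KR^2}\Big).\tag{6}
$$

**Discussion.** We have $\nu=1$ once $K\ge2\log_2R+6$, and $\nu=O(\log 2R)$ always. Thus (6) replaces $NL^2/\mu^2$ in (1), and $L/\mu$ in (2), by $\chi$, while keeping the same leading noise term. The last term vanishes for $m=0$ and is dominated once $R\ge m^2$. We do not know whether it is necessary.

Next we apply the theorem to network games (see Parise and Ozdaglar [2019]). Let $s_1(W)\ge s_2(W)\ge\cdots$ be the singular values of a matrix $W$, extended by zeros.

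**Corollary 3.** *Let strategies be scalar and $G_n(z)=\psi_n(x^n,(Wz)_n)$. Assume that $|W_{nj}|\le1$, that each $\psi_n$ is $L_0$-Lipschitz in each argument, and that Assumptions 1 and 3 hold. Put $\kappa_0=\max\{1,L_0/\mu\}$. Then, for every $m\ge0$, Theorems 1 and 2 apply with*

$$
\chi=O\big(\kappa_0(1+s_{m+1}(W))+m\log2N\big).
$$

*In particular:*

1. *if $W$ has rank $m$, then $\chi=O(\kappa_0+m\log2N)$;*
2. *for every $W$, the choice $m=\lfloor(\kappa_0N)^{2/3}\rfloor$ gives $\chi=O(\kappa_0+(\kappa_0N)^{2/3}\log2N)$.*

**Discussion.** Take $\kappa_0=O(1)$ and exact gradients. Both $L/\mu$ and the coupling strength can then be of order $N$. The guarantees for halving the distance compare as follows.

| Method | Arbitrary $W$ | Aggregative ($W=\mathbf 1\mathbf 1^\top$) |
|---|---|---|
| Decoupled SGD, bound (1) | $N^3$ | $N^3$ |
| Extragradient, bound (2) | $N$ | $N$ |
| Bounds linear in the coupling | $N$ | $N$ |
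| Center of gravity | $N\log N$ | $N\log N$ |
| Algorithm 1 | $N^{2/3}\log N$ | $\log N$ |

The result for arbitrary $W$ relies on additivity. In general one only has $s_{m+1}(W)\le N/\sqrt{m+1}$, and inserting this into a product $(m+1)\ell/\mu$ never gives less than order $N$.

### 6.3 A lower bound

Consider scalar strategies, exact gradients and $z_0=0$. Call a player *active* once it has observed a nonzero gradient. A method is *zero-respecting* if:

- a player's own coordinate is zero, in its queries and in the output, until it is active;
- an opponent's coordinate is zero in its queries, unless that opponent became active in an earlier round.

Decoupled SGD, extragradient and Algorithm 1 all have this property.

**Theorem 4.** *Let $2\mu\le\ell\le L$ and $\epsilon<1/2$. Suppose that a zero-respecting method with $R\ge1$ rounds and any $K$ guarantees $\|\hat z-z^\star\|^2\le\epsilon\|z^\star\|^2$ for all games that satisfy Assumptions 2 and 3 and admit $(m,\ell)$. Then*

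$$
R\ge\frac{\ell}{8\mu}\log\frac1{2\epsilon}\qquad\text{and}\qquad R\ge\min\Big\{\frac m2,\ \frac{L}{8\mu}\log\frac1{2\epsilon}\Big\}.
$$

**Discussion.** Theorem 1, applied to the better of $(m,\ell)$ and $(0,L)$, matches this up to logarithmic factors. The hard game is a standard chain in the style of Nesterov [2004].

## 7 Cutting Extragradient with local solves

So far, local samples have served only to reduce noise. Local steps can also absorb the conditioning of each player's own loss. As in Zindari et al. [2025], freeze the opponents at $\bar z$ and write

$$
G_{\bar z}(z)=\big(G_n(x^n;\bar x^{-n})\big)_{n\in[N]}.
$$

Their coupling constant $L_c$ is the smallest number with $\|G(z)-G_{\bar z}(z)\|\le L_c\|z-\bar z\|$ for all $z,\bar z$. We need such a bound only outside an unknown subspace $V$ of dimension at most $m$:

$$
\|\Pi(G(z)-G_{\bar z}(z))\|\le\ell\|z-\bar z\|\qquad\text{for all }z,\bar z.\tag{7}
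$$

The method changes only in line (b), which becomes:

> (b′) Using local gradient steps, find $w$ such that $a=\gamma^{-1}A(\bar z-w)$ satisfies $\|a-G_{\bar z}(w)\|\le\rho/8$.

Appendix A.5 implements this step.

**Theorem 5.** *Let $\sigma=0$ and $\|z_0-z^\star\|\le B$. Suppose that Assumptions 2 and 3 hold, and that (7) holds with $\mu\le\ell\le2L$. Put $\lambda=\log(4(m+1)L/\mu)$. If $K\ge C(1+L/\ell)\lambda$, the modified method reaches $\|\hat z-z^\star\|\le2^{-S}B$ in*

$$
O\Big(S\,(1+m\lambda^2)\Big(\frac\ell\mu+m\lambda\Big)\Big)\quad\text{rounds.}
$$

**Discussion.** For $m=0$, this is $O(1+L_c/\mu)$ rounds per halving. That case is the strongly monotone analogue of the guarantee of Luo et al. [2026], and it uses their idea of regularized local solves.

The gain comes from $m>0$. In the Cournot game $f_n(z)=c_n(x^n)+x^n\sum_jx^j$ with smooth convex costs, we have $\mu=1$ and $L_c=N-1$. Condition (7) holds with $m=\ell=1$, so $O(\log^3(2L))$ rounds per halving suffice.

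## 8 Conclusion

In a strongly monotone game, $m$ unknown stiff directions cost $\tilde O(m)$ additional rounds, and the remaining cost is set by the conditioning outside them. This holds for nonlinear operators and noisy gradients.

The result concerns communication and sampling. The constants are large, and we have not analyzed the cost of computing or approximating the moments of $p$. It remains open whether the last term in (6) can be removed, and whether Theorem 5 can be made additive and extended to noise.

## A Appendix

**Lemma 6.** *Let $G$ be monotone, and suppose that $\|G(z+h)-G(z)\|\le\ell_0\|h\|$ for all $z$ and all $h\perp V$, where $\ell_0>0$. Then (3) holds for every $\ell\ge8\ell_0$.*

*Proof.* Write $\Delta z=z-z'$, $\Delta g=G(z)-G(z')$ and $x=\|\Pi\Delta g\|$. Take $h=-\Pi\Delta g/(2\ell_0)$ and $e=G(z+h)-G(z)$, so that $\|e\|\le x/2$. Monotonicity at $z+h$ and $z'$ gives

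$$
0\le\langle\Delta g+e,\Delta z+h\rangle\le\langle\Delta g,\Delta z\rangle-\frac{x^2}{2\ell_0}+\frac x2\|\Delta z\|+\frac{x^2}{4\ell_0}.
$$

Hence $x^2\le4\ell_0\langle\Delta g,\Delta z\rangle+2\ell_0x\|\Delta z\|$. The last term is at most $x^2/2+2\ell_0^2\|\Delta z\|^2$. Therefore $x^2\le8\ell_0\langle\Delta g,\Delta z\rangle+4\ell_0^2\|\Delta z\|^2$. □

**Lemma 7.** *Let $p(u)\propto\exp(-\|u\|^2/(2s^2)-F(u))$ with $F:\mathbb R^d\to\mathbb R$ convex, and let $\bar z$ and $\Sigma$ be its mean and covariance.*

1. *We have $\Sigma\preceq s^2I$, and $\log\mathbb E_pe^{\langle v,u-\bar z\rangle}\le s^2\|v\|^2/2$ for all $v$.*
2. *If $\|v\|_\Sigma\le1/8$, then $\log\mathbb E_pe^{\langle v,u-\bar z\rangle}\le\|v\|_\Sigma^2$.*
3. *If $v\ne0$, then $\log\mathbb E_p\exp(-\langle v,u-\bar z\rangle_+/\|v\|_\Sigma)\le-1/20$.*

*Proof.* The bound $\Sigma\preceq s^2I$ is the inequality of Brascamp and Lieb [1976]. It also applies to every exponential tilt of $p$. The Hessian of $v\mapsto\log\mathbb E_pe^{\langle v,u-\bar z\rangle}$ is the covariance of such a tilt, and the function and its gradient vanish at zero. This proves part 1.

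For $v\ne0$, the variable $X=\langle v,u-\bar z\rangle/\|v\|_\Sigma$ is log-concave with mean $0$ and variance $1$. Every such variable has density at most $1$ and satisfies $\Pr(X\ge0)\ge1/e$ and $\Pr(|X|>t)\le e^{1-t}$ [Lovász and Vempala, 2007, Section 5].

The tail bound gives $\mathbb E|X|^j\le e\,j!$. For $0\le t\le1/8$, it follows that

$$
\mathbb Ee^{tX}\le1+\frac{t^2}2+\frac{e\,t^3}{1-t}\le1+t^2,
$$

which proves part 2. The other two facts give $\Pr(X>t)\ge1/e-t$ for $t\ge0$. Hence

$$
1-\mathbb Ee^{-X_+}=\int_0^\infty e^{-t}\Pr(X>t)\,dt\ge\frac1e-1+e^{-1/e}>\frac1{20},
$$

which proves part 3. □

**Lemma 8.** *For every $x>0$,*

$$
\Pr\big(\|\mathrm{Med}_M(z)-G(z)\|>x\big)\le\Big(\frac{288\,rN\sigma^2}{Mx^2}\Big)^{r/2}.
$$

*Proof.* Fix a player $n$, and let $e_n$ be the norm of its error. Each group mean has mean squared error at most $v^2=4r\sigma^2/M$.

Suppose that at least $r+1$ group means lie within $t$ of $G_n(z)$. The selected ball then has radius at most $2t$ and contains one of them, so $e_n\le3t$. By Chebyshev's inequality and independence,

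$$
\Pr(e_n>3t)\le\binom{2r}{r}\Big(\frac{v^2}{t^2}\Big)^r\le\Big(\frac{2v}t\Big)^{2r}.
$$

Integrating gives $\mathbb Ee_n^r\le2(6v)^r$, so $(\mathbb Ee_n^r)^{2/r}\le72v^2$. By Minkowski's inequality, $\sum_ne_n^2$ has $L^{r/2}$ norm at most $72Nv^2$. Markov's inequality finishes the proof. □

### A.1 Progress of one iteration

Fix a phase and assume (4). The parameters satisfy

$$
\gamma\ell\le\frac1{40},\qquad\gamma\rho\le s,\qquad\alpha\mu T=8,\qquad9\alpha\gamma\rho^2T=\frac{D^2}2.\tag{8}
$$

Throughout the phase, $P\preceq I$ and $p$ has the form required by Lemma 7. We call the median estimates *accurate* if

$$
\|a-G(\bar z)\|\le\frac\rho8,\qquad\|b-G(w)\|\le\frac\rho8,\qquad\|\tilde g-G(w)\|\le\frac{s\rho}{4D}.
$$

The last tolerance is also at most $\rho/8$. The potential is

$$
\Psi=s^2\,\mathrm{KL}(q\,\|\,p),\qquad q=\mathcal N(z^\star,s^2P).
$$

At the start of phase $i$, it equals $\|z_i-z^\star\|^2/2$.

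**Lemma 9.**

1. *We always have $\Psi\ge\frac12\|\bar z-z^\star\|^2$.*
2. *Replacing $p$ by the density proportional to $pe^{-h}$ changes $\Psi$ by $s^2(\mathbb E_qh+\log\mathbb E_pe^{-h})$.*
3. *A dilation increases $\Psi$ by at most $\frac12s^2\log2$.*

*Proof.* Part 2 follows from the definition of relative entropy.

For part 1, apply part 2 to $h(u)=-\langle z^\star-\bar z,u-\bar z\rangle/s^2$. By Lemma 7(1), the change is at most $-\frac12\|\bar z-z^\star\|^2$, and the new potential is nonnegative.

For part 3, $y^\top Py=1$ implies that a dilation doubles $\det A$. The entropy of $q$ therefore drops by $\frac12\log2$. The old $q$ is the convolution of the new one with a centered Gaussian. Since $-\log p$ is convex, Jensen's inequality shows that $\mathbb E_q[-\log p]$ does not increase. □

**Lemma 10 (dilations).** *While the estimates are accurate, every dilation vector satisfies $\|y\|\le L/(2\ell)$, and at most $11m\log(2L/\ell)$ dilations occur.*

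*Proof.* At a dilation, put $\omega=\|b-a\|_P$. The test gives $\|a\|_P\le\sqrt2\,\omega$ and $\rho\le\omega$. Let $\Delta z=w-\bar z=-\gamma Pa$ and $\Delta g=G(w)-G(\bar z)$. Then

$$
\|\Delta g-(b-a)\|\le\frac\omega4,\qquad\|\Delta z\|\le\sqrt2\,\gamma\omega,\qquad\langle\Delta g,\Delta z\rangle\le\gamma\|\Delta g\|_P\|a\|_P\le2\gamma\omega^2.
$$

By (3) and (8), $\|\Pi\Delta g\|^2\le(2\gamma^2\ell^2+2\gamma\ell)\omega^2\le\omega^2/16$. Since also $\|\Delta g\|\le L\|\Delta z\|$, we obtain

$$
\|\Pi y\|\le\frac12,\qquad\|y\|\le\sqrt2\,\gamma L+\frac14\le\frac L{2\ell}.
$$

After $j$ dilations, $\det A=2^j$. By Fischer's inequality, $\det A\le\det A_V\cdot\det A_\perp$, where $A_V$ and $A_\perp$ are the compressions of $A$ to $V$ and $V^\perp$. For the second factor,

$$
\log\det A_\perp\le\operatorname{tr}(A_\perp-I)\le j/4.
$$

For the first factor, put $U=L^2/\ell^2$, so that $\operatorname{tr}(A_V-I)\le jU/4$. Apply $\log(1+x)\le\log(1+U)+x/U$ to each eigenvalue $x$ of $A_V-I$. This gives

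$$
\log\det A_V\le m\log(1+U)+j/4.
$$

Hence $j(\log2-\frac12)\le2m\log(2L/\ell)$, which implies the claim. □

In the next three lemmas, $g=G(w)$ and $\beta=\|b\|_P$.

**Lemma 11 (separation).** *If the estimates are accurate and the iteration is not a dilation, then*

$$
\langle g,\bar z-z^\star\rangle\ge\mu\|w-z^\star\|^2+\frac\gamma2\beta^2-\gamma\rho^2.
$$

*Proof.* Since the test in (d) was not triggered,

$$
2a^\top Pb=\|a\|_P^2+\beta^2-\|b-a\|_P^2\ge\tfrac12\|a\|_P^2+\beta^2-\rho^2.
$$

Together with $\|g-b\|_P\le\rho/8$, this gives

$$
a^\top Pg\ge\tfrac14\|a\|_P^2-\tfrac\rho8\|a\|_P+\tfrac12\beta^2-\tfrac12\rho^2\ge\tfrac12\beta^2-\rho^2.
$$

Finally, $\langle g,\bar z-z^\star\rangle=\langle g,w-z^\star\rangle+\gamma a^\top Pg$, and Assumption 3 bounds the first term from below. □

**Lemma 12 (cuts).** *If the estimates are accurate and $\|\bar z-z^\star\|\le2D$, then a cut decreases $\Psi$ by at least $s^2/40$.*

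*Proof.* Decompose

$$
\langle\tilde g,u-\bar z\rangle=\langle b,u-z^\star\rangle+\langle\tilde g-b,u-z^\star\rangle+\langle\tilde g-g,z^\star-\bar z\rangle-\langle g,\bar z-z^\star\rangle.
$$

For $u\sim q$, the four terms behave as follows.

- The first equals $s\beta Z$ with $Z$ standard normal.
- The second has expected absolute value at most $s\rho/4$.
- The third is at most $s\rho/2$.
- The fourth, with its sign, is at most $-\gamma\beta^2/2+s\rho$, by Lemma 11 and (8).

Moreover, $(s\beta Z-\gamma\beta^2/2)_+$ is at most both $s\beta Z_+$ and $s^2Z_+^2/(2\gamma)$. Therefore

$$
\mathbb E_q\langle\tilde g,u-\bar z\rangle_+\le\frac s2\min\{\beta,s/\gamma\}+\frac74s\rho\le\frac\tau2.
$$

Since $\Sigma\preceq s^2I$, we have $\|\tilde g\|_\Sigma\ge\|b\|_\Sigma-s\rho/4\ge20\tau$. By Lemmas 9(2) and 7(3), the change in $\Psi$ is at most $s^2(\frac1{40}-\frac1{20})$. □

**Lemma 13 (gradient steps).** *Let $\zeta=\hat g-g$. If the estimates $a$ and $b$ are accurate, then a gradient step changes $\Psi$ by at most*

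$$
-\alpha\mu\|w-z^\star\|^2+9\alpha\gamma\rho^2+\alpha\langle\zeta,z^\star-\bar z\rangle+\alpha\gamma\|\zeta\|^2.
$$

*Proof.* Here $h(u)=\alpha s^{-2}\langle\hat g,u-\bar z\rangle$. By Lemma 11,

$$
s^2\mathbb E_qh\le-\alpha\mu\|w-z^\star\|^2-\tfrac12\alpha\gamma\beta^2+\alpha\gamma\rho^2+\alpha\langle\zeta,z^\star-\bar z\rangle.
$$

By (8), $\tau\le5s^2/\gamma$. The test in (e) was not triggered, so $2\alpha s^{-2}\|b\|_\Sigma\le210/4000<1/8$.

Split $\hat g=b+(\hat g-b)$ and apply the Cauchy–Schwarz inequality to $\mathbb E_pe^{-h}$. Bounding the first factor by Lemma 7(2) and the second by Lemma 7(1) gives

$$
\begin{aligned}
s^2\log\mathbb E_pe^{-h}&\le2\alpha^2s^{-2}\|b\|_\Sigma^2+\alpha^2\|\hat g-b\|^2\\
&\le1764\,\alpha^2(\beta^2+16\rho^2)+\alpha^2\big(2\|\zeta\|^2+\rho^2/32\big)\\
&\le\alpha\gamma\big(\tfrac12\beta^2+8\rho^2+\|\zeta\|^2\big).
\end{aligned}
$$

The second line uses $\|b\|_\Sigma\le21s(\beta+4\rho)$, and the third uses $\alpha=\gamma/4000$. Add the two bounds and apply Lemma 9(2). □

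### A.2 Proof of Theorems 1 and 2

We first count the work in a phase. These bounds hold on every outcome.

- There are at most $652H\le T$ dilations and cuts, and hence at most $2T$ iterations.
- There are at most $5T$ median estimates.
- The cuts use at most $652H\lceil Q/H\rceil\le T$ batches of size $M$, so the phase uses at most $6T$ such batches in total.

**Lemma 14 (one phase).** *Assume (4), and condition on a past in which $\|z_i-z^\star\|\le D$. If $\sigma=0$, then $\|z_{i+1}-z^\star\|\le D/2$. In general, if $r\ge2+\log_2T$, then*

$$
\Pr\big(\|z_{i+1}-z^\star\|>D/2\big)\le\frac{CrN\sigma^2}{\mu^2D^2MQ}\Big(1+\frac{H^2}Q\Big).\tag{9}
$$

*Proof.* Let $\mathcal E$ be the event on which the following three conditions hold. Both sums run over the gradient steps of the phase.

1. All median estimates are accurate.
2. Every partial sum of $\alpha\langle\zeta,z^\star-\bar z\rangle\,\mathbf 1\{\|\bar z-z^\star\|\le2D\}$ is at most $D^2/4$.
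3. $\alpha\gamma\sum\|\zeta\|^2\le D^2/4$.

We claim that on $\mathcal E$, initially and after every iteration,

$$
\Psi+\frac{s^2}{40}\,\#\{\text{cuts}\}+\alpha\mu\sum_{\text{recorded }w}\|w-z^\star\|^2\le2D^2.\tag{10}
$$

Initially the left side is at most $D^2/2$. Suppose that (10) has held before each iteration so far. By Lemma 9(1), every center $\bar z$ used so far is within $2D$ of $z^\star$. Thus Lemma 12 applies to all cuts, and all indicators in condition 2 equal one.

Now sum the changes in $\Psi$.

- By Lemmas 9(3) and 10, the dilations contribute at most $11H\cdot\frac12s^2\log2\le D^2/2$.
- By (8), the terms $9\alpha\gamma\rho^2$ of Lemma 13 contribute at most $D^2/2$.
- By conditions 2 and 3, the terms containing $\zeta$ contribute at most $D^2/2$.

Adding the initial value proves (10).

By (10), there are at most $80D^2/s^2=640H$ cuts. There are at most $11H$ dilations, so the phase completes its $T$ gradient steps. By convexity, the average of the recorded points has squared distance at most $2D^2/(\alpha\mu T)=D^2/4$ from $z^\star$. The final projection does not increase this distance, because the ball contains $z^\star$. If $\sigma=0$, then $\mathcal E$ always holds.

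It remains to bound $\Pr(\mathcal E^c)$. Each $\zeta$ comes from a fresh batch, drawn after the type of the iteration has been decided. It therefore has conditional mean zero and conditional second moment at most $N\sigma^2/M$. By Doob's maximal inequality and Markov's inequality, conditions 2 and 3 fail with total probability at most

$$
\frac{64\alpha^2TN\sigma^2}{MD^2}+\frac{4\alpha\gamma TN\sigma^2}{MD^2}\le\frac{CN\sigma^2}{\mu^2D^2MQ}.
$$

For condition 1, the estimates $a$ and $b$ use $M$ samples with squared tolerance $\rho^2/64$. The estimate $\tilde g$ uses at least $MQ/H$ samples with squared tolerance $\rho^2/(128H)$. By Lemma 8, each estimate is inaccurate with conditional probability at most $\delta^{r/2}$, where

$$
\delta=\frac{CrN\sigma^2}{\mu^2D^2MQ}\Big(1+\frac{H^2}Q\Big).
$$

If $\delta\le1/4$, then $\delta^{r/2}\le2^{2-r}\delta\le\delta/T$, and a union bound over the $5T$ estimates gives $5\delta$. If $\delta>1/4$, the bound $5\delta$ is trivial. This proves (9). □

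*Proof of Theorem 1.* Apply Lemma 14 to each phase in turn. With exact gradients $\tilde g=\hat g=b$, so an iteration costs two rounds and a phase costs at most $4T=O(Q)$. The smallest parameters allowed by (4) have $Q=O(\chi)$. □

*Proof of Theorem 2.* A batch of size $M=\nu K\ge2r$ takes $\nu$ rounds. The method therefore uses at most $6T\nu S=192000\,Q\nu S\le R$ rounds. In particular $T\le R$, so $r\ge2+\log_2T$. For a sufficiently large $C$, the condition $R\ge C\nu S\chi$ implies (4) and $Q\ge cR/(\nu S)$.

Write $D_i=2^{-i}B$, and say that phase $i$ fails if $\|z_{i+1}-z^\star\|>D_{i+1}$. If no phase fails, the final distance is at most $D_S$. If phase $i$ is the first to fail, the projections in step 3 give

$$
\|\hat z-z^\star\|\le\|z_i-z^\star\|+\sum_{j\ge i}D_j\le3D_i.
$$

The probability of this event is bounded by (9) with $D=D_i$. Summing over $i$ yields

$$
\mathbb E\|\hat z-z^\star\|^2\le4^{-S}B^2+9S\,\frac{CrN\sigma^2}{\mu^2MQ}\Big(1+\frac{H^2}Q\Big).
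$$

Substituting $M=\nu K$ and $Q\ge cR/(\nu S)$ proves (5).

For (6), choose

$$
S=\min\Big\{\Big\lfloor\frac R{C\nu\chi}\Big\rfloor,\ \Big\lceil\log_4\Big(2+\frac{\mu^2B^2KR}{N\sigma^2}\Big)\Big\rceil\Big\},
$$

where the second entry is infinite if $\sigma=0$. If $S=0$, return $z_0$. In all cases,

$$
4^{-S}B^2\le4B^2e^{-cR/(\nu\chi)}+\frac{N\sigma^2}{\mu^2KR}.
$$

Finally, use $H^2\le2+2m^2\log^2(2L/\ell)$ and $\nu S\le R$ in (5). □

### A.3 Proof of Corollary 3

*Proof.* For all $z$ and $h$,

$$
\|G(z+h)-G(z)\|\le L_0(\|h\|+\|Wh\|).
$$

Since $\|W\|_F\le N$, we may take $L=L_0(N+1)$. Let $V$ be spanned by the first $\min\{m,N\}$ right singular vectors of $W$. Along $V^\perp$, the operator $G$ is $L_0(1+s_{m+1}(W))$-Lipschitz. By Lemma 6, the pair $(m,\ell)$ is admissible for

$$
\ell=\min\big\{L,\ \max\{\mu,\ 8L_0(1+s_{m+1}(W))\}\big\}.
$$

Here $2L/\ell\le2N$, which gives the general bound and part 1. Part 2 follows from $(m+1)s_{m+1}(W)^2\le\|W\|_F^2\le N^2$. □

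### A.4 Proof of Theorem 4

*Proof.* Take $N=2R$ and a number $t>0$. With the constant $x^0=1$, define

$$
f_n(z)=\frac{\mu+t}2(x^n)^2-t\,x^nx^{n-1}.
$$

The Jacobian of $G$ is $\mu I+t(I-J)$, where $J$ is the lower shift matrix and $\|J\|\le1$. So $G$ is $\mu$-strongly monotone and $(\mu+2t)$-Lipschitz. The $n$-th coordinate of $z^\star$ is $\varrho^n$, where $\varrho=t/(\mu+t)\ge e^{-\mu/t}$.

For $n\ge2$, the gradient $G_n$ vanishes whenever $x^n=x^{n-1}=0$. By induction, player $n$ cannot become active before round $n$. The last $R$ coordinates of $\hat z$ are therefore zero, and

$$
\frac{\|\hat z-z^\star\|^2}{\|z^\star\|^2}\ge\frac{\varrho^{2R}}{1+\varrho^{2R}}\ge\frac12e^{-2\mu R/t}.
$$

With $t=\ell/4$, the operator is $\ell$-Lipschitz, so $(m,\ell)$ is admissible. This gives the first bound.

If $R>m/2$, the second bound is immediate. Otherwise take $t=L/4$. Then $G$ is $L$-Lipschitz, and $(m,\ell)$ is admissible with $V=\mathbb R^N$, which gives the second bound. □

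### A.5 Proof of Theorem 5

*Proof.* Take $H=1+m\log(4L/\ell)$ and $Q=\lceil\max\{40\ell/\mu,H\}\rceil$.

**The outer analysis.** The maps $G$ and $G_{\bar z}$ are $L$-Lipschitz and agree at $\bar z$. Hence $\|G(w)-G_{\bar z}(w)\|\le2L\|w-\bar z\|$.

Under (b′), the proof of Lemma 10 goes through with $\Delta g=G(w)-G_{\bar z}(w)$, with (7) in place of (3), and with $2L$ in place of $L$. Lemmas 11–13 use $a$ only through the identity $w=\bar z-\gamma Pa$ and the test in (d), so they are unchanged.

The noiseless part of Lemma 14 therefore shows that each phase halves the distance in $O(Q)$ iterations, provided that (b′) can be carried out. Its induction also shows that, whenever (b′) is called:

- $\|\bar z-z^\star\|\le2D$;
- $A=I+YY^\top$, where $Y$ has $j\le11m\lambda$ columns, each of norm at most $L/\ell$.

It remains to implement (b′) in $O(1+j\lambda)$ rounds under these two conditions.

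**Reduction to $j$ dimensions.** For $\theta\in\mathbb R^j$, define

$$
E_\theta(w)=\gamma G_{\bar z}(w)+w-\bar z+Y\theta.
$$

Block $n$ of $E_\theta$ depends only on player $n$'s variable. It is the gradient of a $1$-strongly convex, $(1+\gamma L)$-smooth function. Let $w(\theta)$ be the zero of $E_\theta$, and put

$$
\Gamma(\theta)=\theta-Y^\top(w(\theta)-\bar z),\qquad\Lambda=1+\|Y\|^2.
$$

We have $w(\theta)=(I+\gamma G_{\bar z})^{-1}(\bar z-Y\theta)$, and this resolvent is monotone and $1$-Lipschitz. So $\Gamma$ is $1$-strongly monotone and $\Lambda$-Lipschitz. Its zero $\theta^\star$ satisfies

$$
\|\theta^\star\|\le\|\Gamma(0)\|\le\gamma\|Y\|\,\|G(\bar z)\|\le R_0:=2\Lambda\gamma LD.
$$

Set $t=\gamma\rho/(16\Lambda)$ and $\varepsilon=t/(4\Lambda^2)$. Since $\Lambda\le12HL^2/\mu^2$ and $\rho\ge\mu D/12$, we have $\log(2+\Lambda R_0/\varepsilon)=O(\lambda)$.

**One evaluation.** Let $\|\theta\|\le2R_0$, so that $\|E_\theta(\bar z)\|\le3\Lambda R_0$. Starting from $\bar z$, each player takes $K$ gradient steps of size $1/(1+\gamma L)$ on its own block and broadcasts the result. By the assumption on $K$, the resulting profile $\tilde w$ satisfies

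$$
\|E_\theta(\tilde w)\|\le(1+\gamma L)\,e^{-K/(1+\gamma L)}\cdot3\Lambda R_0\le\varepsilon.
$$

Hence $\|\tilde w-w(\theta)\|\le\varepsilon$, and the vector $\tilde\Gamma=\theta-Y^\top(\tilde w-\bar z)$ is within $t/(4\Lambda)$ of $\Gamma(\theta)$. This takes one round.

If $\|\tilde\Gamma\|\le t$, then $\tilde w$ fulfils (b′). Indeed, with $a=\gamma^{-1}A(\bar z-\tilde w)$,

$$
\gamma\|G_{\bar z}(\tilde w)-a\|=\|E_\theta(\tilde w)-Y\tilde\Gamma\|\le\varepsilon+\Lambda t\le\gamma\rho/8.
$$

For $j=0$, this happens at the first evaluation.

If instead $\|\tilde\Gamma\|>t$, then $x=\|\theta-\theta^\star\|$ satisfies $x\ge\|\tilde\Gamma\|/(2\Lambda)>t/(2\Lambda)$. Therefore

$$
\langle\tilde\Gamma,\theta-\theta^\star\rangle\ge x^2-\frac{tx}{4\Lambda}\ge\frac{x^2}2\ge\frac\varepsilon2\|\tilde\Gamma\|.
$$

So the halfspace $\{\theta':\langle\tilde\Gamma,\theta'-\theta\rangle\le0\}$ contains the ball of radius $\varepsilon/2$ around $\theta^\star$.

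**The search.** Start from the ball of radius $2R_0$ around the origin of $\mathbb R^j$. Evaluate at the centroid of the current set, and intersect the set with the halfspace above whenever $\|\tilde\Gamma\|>t$.

A halfspace whose boundary passes through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume [Grünbaum, 1960]. The ball of radius $\min\{R_0,\varepsilon/2\}$ around $\theta^\star$ is never removed. The search therefore stops after $O(1+j\lambda)$ evaluations.

Each iteration of the modified method thus costs $O(1+m\lambda^2)$ rounds. There are $O(SQ)=O(S(\ell/\mu+m\lambda))$ iterations, which proves the theorem. □
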